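# Generalization Bounds for Similarity-based Classification: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This report gives a short proof of the generalization bounds of Chen et al. for classifiers that use similarities as a kernel or as features. The proof tracks the classifier that overfits most as one sample is added. It needs neither symmetrization nor the contraction principle, and it lowers the constant 4 in both bounds to at most 3/2. The original bound for $m$ similarity features is printed with sample size $n$, although only $n-m$ samples are averaged. We prove it with $n-m$, show that the printed form is false in general, and recover the printed form when, for example, $m\le n/2$ and the failure probability is at least $e^{-40}$.

## 1 Introduction

A similarity-based classifier sees a sample only through its similarities to other samples. Let $\psi:\Omega\times\Omega\to\mathbb R$ be a measurable similarity on a sample space $\Omega$. Throughout, the test pair $(x,y)$ and the training pairs $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d. in $\Omega\times\{\pm1\}$, and $\beta>0$ and $\delta\in(0,1)$ are fixed. A discriminant $f$ is scored by the truncated hinge loss
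$$L_t=1-h(yf),\qquad h(u)=\min\{\max\{u,0\},1\}.$$
The problem is to bound the misclassification rate $P(yf\le0)$ by the average training loss, simultaneously for all $f$ in a norm-bounded class.

Chen, Garcia, Gupta, Cazzanti and Rahimi [1, Theorems 1 and 2] state two such bounds. In both, with probability at least $1-\delta$, the misclassification rate exceeds the average loss by at most
$$\frac{4B}{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{1}$$
Here $\beta$ bounds the norm of the discriminant and $\kappa^2$ bounds the similarity. One has $B=\beta\kappa$ when $\psi$ is used as a kernel, and $B=\beta\kappa^2\sqrt m$ when the similarities to $m$ prototypes are used as features.

Their proofs quote the Rademacher theory of Bartlett and Mendelson [2]; see also Koltchinskii and Panchenko [3]. The simplest complete earlier proof that we know is the textbook one [4, Ch. 26], [5, Ch. 9], which has 2 in place of 4. It starts with McDiarmid's inequality [6] and ends with a second-moment calculation. Between these come two further results. Symmetrization introduces a second sample and random signs. The contraction principle of Ledoux and Talagrand [7], for which Meir and Zhang gave a short proof [8], then removes the loss by induction over the coordinates. The proof below replaces these two results by one pointwise inequality, averaged over a Poisson sample size.

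This report makes three contributions: (i) a direct proof of both bounds, (ii) smaller constants, with the optimal leading constant in the kernel case, and (iii) a correction of the sample size in the bound for features. Section 2 presents the underlying inequality and the idea of its proof. Sections 3 and 4 apply it to kernels and to features, and Section 5 lists open questions. Proofs are collected in the appendix, and Table 1 lists the notation.

**Table 1: Key Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $S$ | matrix with entries $\psi(x_i,x_j)$ | $\widetilde{\mathcal D}$ | $\mathcal D$ without the prototypes |
| $s$ | vector with entries $\psi(x,x_j)$ | $\hat R_{\mathcal A}(f,L_t)$ | average loss of $f$ on a sample $\mathcal A$ |
| $\tilde s$ | similarities of $x$ to the prototypes | $Z$ | label times feature vector |
| $B$ | bound on the margin $\lvert yf\rvert$ | $b$ | $\min\{B,1\}$ |

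## 2 Overfitting as Sensitivity to One Sample

For both classifiers the margin $yf$ has the form $\langle w,Z\rangle$, so a single inequality covers them. Define
$$\varepsilon_n(B)=\frac{B+b/2}{\sqrt n}+b\sqrt{\frac{\ln(1/\delta)}{2n}}\;\le\;\frac{3B}{2\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}},$$
which is always smaller than (1).

**Proposition 1 (Overfitting on a Ball)** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a separable real Hilbert space with $\|Z\|\le r$, and let $B=\beta r$. With probability at least $1-\delta$,*
$$\frac1n\sum_{i=1}^n h(\langle w,Z_i\rangle)-\mathbf E\,h(\langle w,Z\rangle)\le\varepsilon_n(B)\qquad\text{for all }\|w\|\le\beta.\tag{2}$$

See the appendix for the proof.

Since $I_{\{u\le0\}}\le1-h(u)$, inequality (2) implies
$$P(\langle w,Z\rangle\le0)\le\frac1n\sum_{i=1}^n\bigl(1-h(\langle w,Z_i\rangle)\bigr)+\varepsilon_n(B).\tag{3}$$

The idea is to regard the vector that overfits most as the output of a learning algorithm. If a new sample changes this vector, the new vector must score a larger value of $h$ on that sample. Since $h$ is nondecreasing with slope at most one, the margin on that sample has grown at least as much as $h$ has. For a Poisson sample size, the expected gain on a new sample equals the expected overfitting per sample. So this vector overfits $h$ no more than it overfits the margin itself. The margin is linear in $w$, and the Cauchy–Schwarz inequality controls it.

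### 2.1 Related Techniques

Each ingredient has precedents. Expressing a generalization gap through the effect of one sample is the basis of algorithmic stability [9]. Poisson sample sizes go back to Kac [10], and identity (6) below, which we verify directly, is a case of the Mecke equation [11, Theorem 4.1]. In online learning, Agarwal et al. [12] and Suggala and Netrapalli [13] derive stability from the monotone response of an optimizer to a perturbation. Haghtalab et al. [14] derive it from a Poisson number of artificial samples.

For Gaussian data, Zhou et al. [15] removed the textbook factor 2 using the Gaussian minimax theorem, and showed that the resulting constant is sharp. Proposition 1 holds for every bounded distribution, but uses the monotonicity of the loss. To our knowledge, what is new here is combining these ingredients to prove a uniform bound.

## 3 Similarities as Kernels

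When $\psi$ is used as a kernel, the discriminants form the class $F_S=\{f(s)=w^Ts\mid w^TSw\le\beta^2\}$.

**Theorem 1 (Bound for Similarity as a Kernel)** *Let $\psi$ be positive semidefinite with $\psi(a,a)\le\kappa^2$ for all $a\in\Omega$. With probability at least $1-\delta$ over $\mathcal D$,*
$$P(yf(s)\le0)\le\hat R_{\mathcal D}(f,L_t)+\varepsilon_n(\beta\kappa)\qquad\text{for all }f\in F_S.$$

The appendix derives this from (3). It contains Theorem 1 of [1].

The coefficient 1 of $B/\sqrt n$ cannot be lowered. Take $x$ uniform on $n^2$ points, $y=1$, and $\psi(a,a')=I_{\{a=a'\}}$, so that $\kappa=1$. For $\beta\le\sqrt n$, the class $F_S$ contains $\beta/\sqrt n$ times the indicator of the training set. This function has average loss $1-\beta/\sqrt n$ and misclassification rate at least $1-1/n$. The gap is therefore at least $B/\sqrt n-1/n$ for every training set.

## 4 Similarities as Features

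Now choose $m$ training samples as prototypes, where $1\le m<n$ and their indices are drawn independently of the data. The discriminants form the class $F_I=\{f(\tilde s)=w^T\tilde s\mid w^Tw\le\beta^2\}$, and the loss is averaged over the other $n-m$ samples $\widetilde{\mathcal D}$.

**Theorem 2 (Bound for Similarities as Features)** *Let $|\psi(a,a')|\le\kappa^2$ for all $a,a'\in\Omega$. Given the prototypes, with probability at least $1-\delta$ over $\widetilde{\mathcal D}$,*
$$P(yf(\tilde s)\le0)\le\hat R_{\widetilde{\mathcal D}}(f,L_t)+\varepsilon_{n-m}\bigl(\beta\kappa^2\sqrt m\bigr)\qquad\text{for all }f\in F_I.$$

This too is derived from (3) in the appendix.

The hypothesis in [1] is that $\psi$ is positive definite and at most $\kappa^2$. It implies ours, because $\psi(a,a')^2\le\psi(a,a)\psi(a',a')$. As in [1], the excess term tends to zero when $m=o(n)$.

### 4.1 The Sample Size in the Bound

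The inequality printed in [1, Theorem 2] is
$$P(yf(\tilde s)\le0)\le\hat R_{\widetilde{\mathcal D}}(f,L_t)+4\beta\kappa^2\sqrt{\frac mn}+\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{4}$$
Its proof applies a risk bound to $\widetilde{\mathcal D}$, so it supports (4) with $n-m$ in both denominators. Theorem 2 implies that statement for all values of the parameters. The smaller constants also give (4) exactly as printed over a wide range, though no proof can give it everywhere.

**Observation 1 (Validity of the Printed Form)** *Assume the setting of Theorem 2, and put $\rho=\sqrt{n/(n-m)}$ and $\tau=\sqrt{\ln(1/\delta)/2}$.*

*(i) If $\rho\le(4+\tau)/(\tfrac32+\tau)$, then with probability at least $1-\delta$ inequality (4) holds for all $f\in F_I$. The condition is met when $m\le n/2$ and $\delta\ge e^{-40}$. For any fixed $\delta$, it is also met for all large $n$ when $m=o(n)$.*

*(ii) There is an example satisfying the hypotheses of [1, Theorem 2] in which, with probability one, some $f\in F_I$ violates (4).*

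Both parts are verified in the appendix.

## 5 Conclusions and Open Questions

Both generalization bounds follow from one fact: the classifier that overfits most responds to a new sample by increasing its margin on that sample. No Rademacher complexity is needed, and the constants improve on those of the textbook proof.

Two questions remain. The term $b/2$ in $\varepsilon_n$ arises only in passing from a Poisson sample size to a fixed one, and we do not know whether it can be deleted. The argument also relies on $h$ being monotone, which the contraction principle does not. It would be useful to have an equally short proof, with leading constant 1, for every bounded Lipschitz loss.

## Appendix

We quote one concentration inequality, which the earlier proofs also use. It gives no information about the mean of the supremum, and bounding that mean is the task.

**Lemma 1 (McDiarmid [6])** *Let $\Phi$ be a measurable real function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\Phi\le\mathbf E\Phi+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

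**Proof of Proposition 1:** Extend $Z_1,Z_2,\dots$ to an infinite i.i.d. sequence. For $k\ge0$, and for $g$ equal to $h$ or to the identity $\mathrm{id}$, put
$$G_k^g(w)=\sum_{i=1}^k g(\langle w,Z_i\rangle)-n\,\mathbf E_Z\,g(\langle w,Z\rangle).$$
The last coefficient is $n$ for every $k$. Since $0\le h(\langle w,Z_i\rangle)\le b$ on the ball, Lemma 1 reduces (2) to
$$\mathbf E\sup_{\|w\|\le\beta}G_n^h(w)\le(B+b/2)\sqrt n.$$
By separability, continuity in $w$ and monotone convergence, we may replace the ball by a finite list of its points. Let $w_k$ be the first maximizer of $G_k^h$ in this list. It is a symmetric function of $Z_1,\dots,Z_k$.

*Adding one sample.* Let $\Delta_k^g=g(\langle w_{k+1},Z_{k+1}\rangle)-g(\langle w_k,Z_{k+1}\rangle)$. Then
$$\Delta_k^h\le\Delta_k^{\mathrm{id}}.\tag{5}$$
Indeed, both sides vanish if $w_{k+1}=w_k$. Otherwise $w_{k+1}$ has overtaken $w_k$ under a fixed rule for ties, so the added term $h(\langle\cdot,Z_{k+1}\rangle)$ is strictly larger at $w_{k+1}$ than at $w_k$. But $h(u)>h(u')$ forces $u>u'$, and hence $h(u)-h(u')\le u-u'$.

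*Averaging over the sample size.* Let $N$ be an independent Poisson variable with mean $n$, so that $p_k=P(N=k)$ satisfies $kp_k=np_{k-1}$. By the symmetry of $w_k$ and its independence from $Z_{k+1}$,
$$\mathbf E\,G_N^g(w_N)=\sum_{k\ge1}kp_k\,\mathbf E\,g(\langle w_k,Z_k\rangle)-\sum_{k\ge0}np_k\,\mathbf E\,g(\langle w_k,Z_{k+1}\rangle)=n\,\mathbf E\Delta_N^g.\tag{6}$$
Therefore
$$\mathbf E\,G_N^h(w_N)\overset{(a)}{\le}\mathbf E\,G_N^{\mathrm{id}}(w_N)=\mathbf E\Bigl\langle w_N,\sum_{i=1}^NZ_i-n\mathbf EZ\Bigr\rangle\overset{(b)}{\le}B\sqrt n.$$
Here (a) combines (5) and (6), and (b) is the Cauchy–Schwarz inequality with
$$\mathbf E\Bigl\|\sum_{i=1}^NZ_i-n\mathbf EZ\Bigr\|^2=\mathbf EN\cdot\mathbf E\|Z-\mathbf EZ\|^2+\operatorname{Var}N\cdot\|\mathbf EZ\|^2=n\,\mathbf E\|Z\|^2\le nr^2.$$
Finally, each sample adds between $0$ and $b$ to $G_k^h$, so $G_n^h(w_n)\le G_N^h(w_N)+b(n-N)_+$. Taking expectations and using $\mathbf E(n-N)_+=\frac12\mathbf E|N-n|\le\frac12\sqrt n$ finishes the proof. ■

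**Proof of Theorem 1:** Every positive semidefinite $\psi$ can be written as $\psi(a,a')=\langle\phi(a),\phi(a')\rangle$ for a map $\phi$ into a Hilbert space [16]. As is customary, take this space to be separable; the closing remark shows that nothing is lost. Put $Z=y\phi(x)$, so that $\|Z\|\le\kappa$. For $f(s)=w^Ts$ in $F_S$, the vector $v=\sum_jw_j\phi(x_j)$ satisfies $\|v\|^2=w^TSw\le\beta^2$ and $yf(s)=\langle v,Z\rangle$. Inequality (3) holds on the whole ball at once, so it holds at $v$. ■

**Proof of Theorem 2:** Condition on the prototypes and their indices, and put $Z=y\tilde s\in\mathbb R^m$. Then $\|Z\|\le\kappa^2\sqrt m$ and $yf(\tilde s)=\langle w,Z\rangle$. The set $\widetilde{\mathcal D}$ supplies $n-m$ independent copies of $Z$, so (3) applies with $n-m$ in place of $n$. ■

**Proof of Observation 1:** (i) Let $B=\beta\kappa^2\sqrt m$. Using $b\le B$ and $b\le1$,
$$\sqrt n\,\varepsilon_{n-m}(B)=\rho\bigl(B+\tfrac b2\bigr)+(\rho-1)b\tau+b\tau\le B\bigl(\rho(\tfrac32+\tau)-\tau\bigr)+\tau\le4B+\tau.$$
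Thus Theorem 2 gives (4). The ratio $(4+\tau)/(\frac32+\tau)$ decreases in $\tau$, always exceeds 1, and exceeds $\sqrt2$ at $\tau=\sqrt{20}$. This gives the two special cases.

(ii) Let $\Omega$ be a single point, let $\psi=\kappa=1$, and let the labels be fair signs. Take $n=400$, $m=399$, $\beta=1/\sqrt m$ and $\delta=0.05$. If $y'$ is the only label in $\widetilde{\mathcal D}$, then $w=(y'/m,\dots,y'/m)^T$ has norm $\beta$ and gives $f\equiv y'$. Its loss on $\widetilde{\mathcal D}$ is 0 and its misclassification rate is $1/2$. The right side of (4) is $0.2+\sqrt{\ln(40)/800}<0.27$. ■

**Remark (Nonseparable Feature Spaces):** Theorem 1 extends to every measurable kernel by a routine limit. Let $A$ be the event that the inequality in (2) fails for some $f\in F_S$. By continuity, it suffices to consider rational coefficient vectors. Extend $\mathcal D$ to an infinite i.i.d. sequence, and define $A_M$ like $A$, with the expectation replaced by the average over the first $M\ge n$ pairs.

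Given these $M$ pairs, Proposition 1 applies to $n$ uniform draws from them with replacement, since their feature vectors span a finite-dimensional space. The drawn indices are distinct with probability $\pi_M\to1$, so exchangeability gives $\pi_MP(A_M)\le\delta$. By the strong law of large numbers, almost surely on $A$ the event $A_M$ occurs for all large $M$. Fatou's lemma then gives $P(A)\le\delta$.
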